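\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\E{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\reals{\mathbb{R}}
\def\normal{{\sf N}}
\def\Ber{{\sf Ber}}
\def\Smmse{{\sf S\text{-}mmse}}
\def\cZ{\mathcal{Z}}
\def\ind{\mathbf{1}}
\def\md{\mathrm{d}}
\newcommand\norm[1]{\lVert{#1}\rVert}

\title{Computing the Sparse PCA Posterior to Inverse-Polynomial Accuracy Where AMP Is Optimal and Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the spiked Wigner model of sparse PCA, Approximate Message Passing (AMP) attains the minimum mean squared error over a wide range of parameters. This determines the posterior mean only to leading order. We show that far more can be computed. Fix a finitely supported prior, and a signal-to-noise ratio at which the AMP fixed point is stable and is the unique maximizer of the replica-symmetric potential. Up to countably many exceptions, these are exactly the ratios at which AMP is optimal. For every fixed $A$, a randomized polynomial-time algorithm then computes the posterior marginals and the marginal likelihood to accuracy $n^{-A}$, with probability $1-n^{-A}$. If the same condition persists as coordinates are revealed, the posterior can also be sampled within expected total variation distance $n^{-A}$. For Bernoulli priors in the density range of Deshpande and Montanari, both results hold at all but finitely many signal-to-noise ratios. For density at least $1/4$ they hold at all of them.
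\end{abstract}

\section{Introduction}
Let $x\in\reals^n$ have i.i.d.\ coordinates with law $\pi$, and consider the \emph{spiked Wigner} observation
\begin{align}
Y=\sqrt{\frac{\lambda}{n}}\,xx^\sT+Z. \label{eq:model}
\end{align}
The noise $Z$ is a GOE matrix: it is symmetric, with independent entries $Z_{ij}\sim\normal(0,1)$ for $i<j$ and $Z_{ii}\sim\normal(0,2)$. The prior $\pi$ has finite support and is not a point mass. Both $\pi$ and $\lambda>0$ are fixed and known. The choice $\pi=\Ber(\eps)$ is a standard model of sparse PCA. We write $p(Y)$ for the density of $Y$, that is, the marginal likelihood. Like the posterior expectation $\E\{xx^\sT|Y\}$, it is defined by a sum of exponentially many terms.

Let $X_0\sim\pi$ and $\rho=\E X_0^2$. Let $\Smmse(y)$ be the minimum mean squared error for estimating $X_0$ from $\sqrt y X_0+\normal(0,1)$, and set $F(y)=\rho-\Smmse(y)$. Deshpande and Montanari \cite{DM} studied the Bernoulli priors for which
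\begin{align}
y=\lambda F(y)\quad\text{has exactly one solution $y\ge0$, for every $\lambda>0$.} \label{eq:unique}
\end{align}
Numerically, this holds for $\eps$ above roughly $0.05$. They showed that AMP is then asymptotically optimal. Hence it approximates $\E\{xx^\sT|Y\}$ with an error that is $o(1)$ on average over the entries.

We ask whether the posterior can be computed to an accuracy of our choosing. In the setting of \cite{DM} the answer is as follows.

\begin{theorem}\label{thm:intro}
Let $\pi=\Ber(\eps)$, $0<\eps<1$, satisfy \eqref{eq:unique}. For every $\lambda>0$ outside a finite set and every $A>0$, there are randomized polynomial-time algorithms which, for all large $n$:
\begin{enumerate}
\item compute all entries of $\E\{xx^\sT|Y\}$ to additive error $n^{-A}$, and $p(Y)$ to relative error $n^{-A}$, with probability at least $1-n^{-A}$;
\item output a vector whose law given $Y$ is within expected total variation distance $n^{-A}$ of the posterior law of $x$.
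\end{enumerate}
If $\eps\ge1/4$, then \eqref{eq:unique} holds and the exceptional set is empty.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} extends the first claim to every finitely supported prior and, with countably many exceptions, to every $\lambda$ at which AMP is optimal. Where AMP is suboptimal, even a leading-order approximation of $\E\{xx^\sT|Y\}$ is conjectured to be hard \cite[Conjecture 11]{LM}; see \cite{FJSW} for lower bounds against polynomials of degree $o(n)$. Under that conjecture, the range of Theorem \ref{thm:main} is the largest possible up to a countable set.
\end{remark}

\begin{remark}
Probabilities refer to both $Y$ and the randomness of the algorithm. Real arithmetic, elementary functions, and Gaussian or uniform samples have unit cost. The exponent of the running time depends on $(\pi,\lambda,A)$ and is not optimized. We do not treat the Wishart model of \cite{DM}.
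\end{remark}

\subsection*{Background and Motivation}
The first-order theory of model \eqref{eq:model} is well developed. The limiting mutual information and MMSE are known for general priors \cite{BDM,LM}, and so is the error of AMP \cite{MV}. This theory determines $p(Y)$ only up to a factor $e^{o(n)}$, which is too coarse for a likelihood ratio of order one. It also misses the posterior correlations between coordinates, whose natural size is $n^{-1/2}$.

Running AMP for longer does not help, since its fixed point is only a mean-field approximation of the posterior mean. We use AMP instead to find a point around which the posterior can be expanded. There are two steps.
\begin{LaTeXdescription}
\item[Centering.] After $O(\log n)$ matrix--vector products, the unexplored part of $Y$ is a spiked matrix whose spike is centered and too weak to be estimated. Exact centering would require the overlaps between $x$ and the iterates, which are unknown. We treat them as latent variables, called \emph{hints}, and integrate them out by importance sampling. Each hint costs a constant factor, so the total cost is polynomial.
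\item[Expansion.] The likelihood ratio of the centered problem is, to any inverse-polynomial accuracy, a sum over graphs with $O(\log n)$ edges and $O(1)$ branch vertices. Such sums can be evaluated in polynomial time.
\end{LaTeXdescription}
The second step can be made accurate enough to absorb the polynomial losses of the first.

\subsection*{Other related work}
Montanari and Wu \cite{MW} sample the spiked posterior for general priors at large signal-to-noise ratio, with a guarantee in normalized Wasserstein distance. The closest work to our sampling result is that of Li \cite{Li}, who treats the Rademacher prior. His sampler guesses $O(\log n)$ signs and then reveals coordinates one at a time, using TAP approximations of their conditional laws. We follow the same order of revelation, but compute the conditional laws differently. For the zero-field Sherrington--Kirkpatrick model, efficient sampling is now known throughout the high-temperature phase \cite{DHMR,Li,OAI}. Bencs et al.\ \cite{BHLLR} approximate spin glass partition functions in quasipolynomial time in the second moment regime. We know of no earlier algorithm that reaches inverse-polynomial accuracy for sparse priors across the range where AMP is optimal.

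Several tools are borrowed. Computing a second moment after conditioning on AMP iterates is due to Bolthausen \cite{Bol}. The graph expansion goes back to \cite{ALR}, and we use its Hermite form \cite{KWB}. Our bound on large overlaps is the Franz--Parisi interpolation of El Alaoui and Krzakala \cite{EK}, and the truncation based on it is similar to that of \cite{HS}. Color coding is due to \cite{AYZ} and was applied to planted problems in \cite{HSt}. The passage from counting to sampling is classical \cite{JVV}.

\subsection*{Organization}
Section \ref{sec:alg} describes the message passing step and states the general theorems. Section \ref{sec:proof} contains the proofs and the remaining parts of the algorithm.

\section{Algorithm and main results}\label{sec:alg}
Put $a=\sqrt{\lambda/n}$. Let $B$ bound both $|X_0|$ and the diameter of the support of $\pi$. We give symmetric matrices the inner product $\mathrm{tr}(MM')/2$, for which a GOE matrix is a standard Gaussian vector. The likelihood ratio of $avv^\sT+Z$ against $Z$ is
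\begin{align*}
L_v(Y)=\exp\Big\{\frac a2v^\sT Yv-\frac{a^2}{4}\norm v^4\Big\}.
\end{align*}

\subsection{Message passing with hints}
Revealing some coordinates of $x$ leaves a smaller problem with side information. We therefore consider $x\sim\pi^{\otimes N}$ with $N\le n$, and the data
\begin{align}
Y=axx^\sT+Z,\qquad h^0=y_0x+\sqrt{y_0}\,z,\qquad z\sim\normal(0,I_N). \label{eq:side}
\end{align}
Let $\nu_{y,h}$ be the law proportional to $\pi(\md s)e^{hs-ys^2/2}$. Given $y_t\ge0$ and $h^t\in\reals^N$, write $\nu^t=\bigotimes_i\nu_{y_t,h^t_i}$ and let $m^t$ be its mean. The quantity we need is
\begin{align}
\cZ(h^0,Y)=\E_{x\sim\nu^0}L_x(Y). \label{eq:Z}
\end{align}

\begin{algorithm}
\caption{Message passing with hints}\label{alg}
{\bf Input:} $(y_0,h^0,Y)$, and parameters $T,\sigma,y_{\max}$. For $t=1,\dots,T+1$:
\begin{enumerate}
\item By Gram--Schmidt, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ with $m^{t-1}\in\mathrm{span}(u_1,\dots,u_t)$. Let $\Pi_t$ project onto this span, and put $\Pi_t^\perp=I-\Pi_t$ and $\beta_t=\<m^{t-1},u_t\>$.
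\item Draw the hint $k_t\sim\normal(\beta_t,\sigma^{-2})$. Put $y_t=y_{t-1}+a^2k_t^2$ and $\hat x_t=\sum_{s\le t}k_su_s$. Halt if $y_t>y_{\max}$.
\item With a fresh $\zeta_t\sim\normal(0,I_N)$, compute
\[ d_t=u_t^\sT Yu_t/\sqrt2,\qquad g_t=\Pi_t^\perp Yu_t+ak_t\hat x_t+\Pi_t\zeta_t. \]
\item If $t\le T$, put $h^t=h^{t-1}+ak_tg_t$.
\end{enumerate}
{\bf Output:} the \emph{record} $\omega=(h^0,(k_t,d_t,g_t)_t)$, and $\nu=\nu^T$, $m=m^T$.
\end{algorithm}

In Algorithm \ref{alg}, $k_t$ is a guess for $\<x,u_t\>$. If all guesses were exact, $g_t$ would be $ak_tx$ plus white noise. The last round serves only to place $m$ in the explored subspace.

\subsection{State evolution}
The function $F$ is increasing, continuously differentiable on $[0,\infty)$ and analytic on $(0,\infty)$. Its derivative is the expected square of the posterior variance in the scalar channel \cite{GWSV}. With $\kappa=a^2N$, state evolution for \eqref{eq:side} iterates the map
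\begin{align*}
\Phi(y)=y_0+\kappa F(y).
\end{align*}
The \emph{AMP fixed point} is $y_*=\inf\{y>0:\Phi(y)\le y\}$.

\begin{definition}\label{def:reg}
A pair $(y_0,\kappa)\in[0,\infty)^2\setminus\{(0,0)\}$ is \emph{regular} if:
\begin{enumerate}
\item[(a)] (stability) $\Phi'(y_*)<1$, and $\Phi'(0)\ne1$ in case $\Phi(0)=0$;
\item[(b)] (area condition) $\int_{y_*}^y(\Phi(s)-s)\,\md s<0$ for all $y>y_*$.
\end{enumerate}
We call $\lambda$ regular if $(0,\lambda)$ is regular.
\end{definition}

For the pair $(0,\lambda)$, the function $y\mapsto\int_0^y(\Phi(s)-s)\md s$ is a positive multiple of the replica-symmetric potential. Condition (b) says that $y_*$ is its unique maximizer. For all but countably many $\lambda$ the potential has a unique maximizer $\hat y$, and the matrix MMSE tends to $\rho^2-\hat y^2/\lambda^2$ \cite[Theorem 1]{LM}. Bayes AMP, spectrally initialized if $\E X_0=0$, has error $\rho^2-y_*^2/\lambda^2$ \cite{MV}. Condition (a) can fail only at $\lambda=1/F'(0)$ and at the countably many critical values of $y/F(y)$. So, outside a countable set, $\lambda$ is regular if and only if AMP is optimal.

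\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $\pi$ have finite support, let $\lambda$ be regular and let $A>0$. There is a randomized polynomial-time algorithm with the following property, for all large $n$ and every fixed $J\subseteq[n]$ with $|J|\le A\log n$. With probability at least $1-n^{-A}$, it computes $p(Y)$ to relative error $n^{-A}$, and the posterior law of $x_J$ to total variation error $n^{-A}$.
\end{theorem}

Here state evolution may have further fixed points above $y_*$, provided that their potential is lower.

\subsection{Sampling}
\begin{theorem}\label{thm:sample}
Let $\pi$ have finite support, and suppose that $(\lambda s\rho,\lambda(1-s))$ is regular for every $s\in[0,1]$. For each $A>0$ there is a randomized polynomial-time algorithm whose output $\tilde x$ satisfies, for all large $n$,
\begin{align*}
\E\,\big\|\mathrm{Law}(\tilde x\,|\,Y)-\mathrm{Law}(x\,|\,Y)\big\|_{\rm TV}\le n^{-A}.
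\end{align*}
The hypothesis holds if $\lambda$ is regular and $F(y)/y$ is nonincreasing on $(y_*,\infty)$.
\end{theorem}

The stronger hypothesis excludes a first-order transition while coordinates are being revealed. Such transitions are a known obstacle for sequential samplers \cite{GDKZ}.

\section{Proof of Theorems \ref{thm:intro}--\ref{thm:sample}}\label{sec:proof}
The theorems rest on two propositions. The first evaluates centered problems, and the second reduces \eqref{eq:Z} to them. Throughout, $n$ is large and $c,C$ denote positive constants independent of $n$ and $N$.

Let $\nu=\bigotimes_{i\le N}\nu_i$ be a product law on $\mathrm{supp}(\pi)^N$ with mean $m$. For $x\sim\nu$ put $w=x-m$ and $v_i=\E w_i^2$. Let $\psi_i(\gamma)$ be the relative entropy of $\sqrt\gamma w_i+\normal(0,1)$ with respect to $\normal(0,1)$. For constants $\delta,c_1>0$, we call $\nu$ \emph{subcritical} if
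\begin{align}
a^2\sum_iv_i^2\le1-3\delta,\qquad
a^2\sum_i\psi_i(\gamma)\le\frac{\gamma^2}{4}-c_1\quad\text{for }\frac{\delta}{B^2}\le\gamma\le\lambda B^2. \label{eq:sub}
\end{align}
A \emph{phase} is a complex function $\tau(x)=\prod_i\tau_i(x_i)$ with $|\tau_i|=1$ and $\E_\nu\tau_i\ne0$.

\begin{proposition}\label{prop:centered}
Fix $\delta,c_1,A>0$. There is a randomized polynomial-time algorithm that takes a subcritical $\nu$, a phase $\tau$ and a matrix $Y$, and returns a number $\hat L$ with the following property. For fixed $\nu,\tau$, and $Y$ a GOE matrix,
\begin{align*}
\E\,\big|\E\{\hat L\,|\,Y\}-\E_\nu\{\tau(x)L_w(Y)\}\big|\le n^{-A},\qquad \E|\hat L|^2\le n^C.
\end{align*}
\end{proposition}

Let $\bP_0$ be the law under which $h^0$ has its marginal law from \eqref{eq:side} and $Y$ is an independent GOE matrix. Then $\cZ$ is the density of $(h^0,Y)$ with respect to $\bP_0$.

\begin{proposition}\label{prop:Z}
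Every regular pair has a neighborhood $\mathcal N$ in $[0,\infty)^2$ with the following property. For each $A>0$ there are a constant $C_1$ and a randomized polynomial-time estimator $\hat\cZ\ge0$ such that $\E_{\bP_0}|\hat\cZ-\cZ|\le n^{-A}$ whenever $N\le n$, $(y_0,a^2N)\in\mathcal N$ and $y_0\ge C_1(\log n)/n$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sample}]
Let $p_j(x_{\le j},Y)$ be the joint density of $Y$ and the first $j$ coordinates of $x$. Given $x_{\le j}$, the first $j$ rows of $Y$ have sufficient statistics $h^0_i=a\sum_{l\le j}x_lY_{li}$, $i>j$. Together with the remaining principal submatrix, they form an instance of \eqref{eq:side} with $N=n-j$ and $y_0=a^2\sum_{l\le j}x_l^2$. Thus $p_j$ is $\cZ$ times an explicit factor. This factor is the joint density of $x_{\le j}$ and the first $j$ rows, times the GOE density of the submatrix. Define $\hat p_j$ by substituting $\hat\cZ$ where Proposition \ref{prop:Z} applies, and $0$ elsewhere.

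Fix $A'$, and let $j_0=\lceil C\log n\rceil$ with $C$ large. By Hoeffding's inequality, for $j\ge j_0$ we have $y_0\ge C_1(\log n)/n$ and $y_0=\lambda\rho j/n+o(1)$, except with probability $n^{-A'}$. Consequently
\begin{align}
\E\sum_{x_{\le j}}\int|\hat p_j-p_j|\,\md Y\le2n^{-A'}. \label{eq:L1}
\end{align}
If $\lambda$ is regular, this holds for $j=j_0$. Under the hypothesis of Theorem \ref{thm:sample} it holds for all $j\ge j_0$, because finitely many neighborhoods cover the path $s\in[0,1]$.

For Theorem \ref{thm:main}, order the coordinates so that $J\subseteq[j_0]$, and evaluate $\hat p_{j_0}$ at all of the polynomially many values of $x_{\le j_0}$. By \eqref{eq:L1}, the quantity $\sum|\hat p_{j_0}-p_{j_0}|/p(Y)$ has mean at most $2n^{-A'}$ under model \eqref{eq:model}. It bounds the relative error of $\sum\hat p_{j_0}$. It also bounds the total variation error of the normalized weights, since for nonnegative vectors
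\begin{align}
\frac12\Big\|\frac{\hat q}{\norm{\hat q}_1}-\frac{q}{\norm q_1}\Big\|_1\le\frac{\norm{\hat q-q}_1}{\norm q_1}. \label{eq:normalize}
\end{align}
(If $\hat q=0$, any probability vector can be used.) Markov's inequality with $A'=2A+1$ finishes the proof.

For Theorem \ref{thm:sample}, draw $\tilde x_{\le j_0}$ with weights $\hat p_{j_0}$. Then draw each subsequent $\tilde x_j$ with weights $\hat p_j(\tilde x_{<j},\cdot\,,Y)$. Couple this with the exact sequential sampler. By \eqref{eq:L1} and \eqref{eq:normalize}, the first disagreement occurs at any given step with probability at most $2n^{-A'}$. Take $A'=A+2$.

For the last sentence of Theorem \ref{thm:sample}, let $s>0$ and $\Phi_s=\lambda(s\rho+(1-s)F)$. On $[0,y_*]$ we have $\Phi_s(y)>\lambda F(y)\ge y$. On $(y_*,\infty)$ we have $y\Phi_s'(y)<\Phi_s(y)$. So $\Phi_s$ has a single fixed point, which satisfies (a) and (b).
\end{proof}

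\begin{proof}[Proof of Theorem \ref{thm:intro}]
By \eqref{eq:unique}, $y/F(y)$ is strictly increasing, which gives (b). Its critical points are the zeros of the analytic function $F-yF'$. This function is positive near $0$. It is also positive near infinity, since $F'\le\Smmse/4$ decays exponentially. So all but finitely many $\lambda$ are regular. Apply Theorem \ref{thm:sample}, and apply Theorem \ref{thm:main} with exponent $A+2$ to every pair $J$.

Finally, let $v=\eps(1-\eps)$ and $\theta=yv/(1+yv)<1$. The best linear estimator gives $\Smmse(y)\le v/(1+yv)$. Hence $yF'(y)\le\theta/4$, while $F(y)\ge\eps^2+v\theta>\eps\theta$. If $\eps\ge1/4$, then $F-yF'>0$ everywhere.
\end{proof}

\subsection{Proof of Proposition \ref{prop:centered}}
Let $w,w'$ be independent copies and $R=\<w,w'\>$. Write $\E_0$ for expectation over a GOE matrix $Y$. Let $L_w^{\le D}$ be the part of $L_w$ of Hermite degree at most $D$. Split the exponential series after degree $D$ as $\exp_{\le D}+\exp_{>D}$. Then
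\begin{align*}
\E_0L_wL_{w'}=e^{a^2R^2/2},\qquad
\E_0L_wL_{w'}^{\le D}=\E_0L_w^{\le D}L_{w'}^{\le D}=\exp_{\le D}(a^2R^2/2).
\end{align*}
Call the pair $(w,w')$ \emph{near} if $a^2|R|\le\delta/B^2$, and \emph{far} otherwise.

\emph{Step 1: near pairs.} For $0\le a^2r\le\delta/B^2$, Bernstein's inequality and \eqref{eq:sub} give $\Pr(|R|>r)\le2\exp\{-a^2r^2/(2(1-2\delta))\}$. Also $\exp_{>D}(t)\le(1+\delta)^{-D}e^{(1+\delta)t}$ for $t\ge0$, and $(1+\delta)(1-2\delta)<1$. Therefore
\begin{align}
\E\{\exp_{>D}(a^2R^2/2);\ \text{near}\}\le C(1+\delta)^{-D}. \label{eq:near}
\end{align}

\emph{Step 2: far pairs.} Call $(w,Y)$ \emph{good} if $\E_{w'}\{L_{w'}(Y);\text{far}\}\le e^{-cn}$, and \emph{bad} otherwise. We claim that for small $c$,
\begin{align}
\Pr\{(w,aww^\sT+Z)\text{ is bad}\}\le e^{-cn}. \label{eq:far}
\end{align}
Note that $L_{w'}(aww^\sT+Z)=e^{a^2R^2/2}L_{w'}(Z)$. Take a finite $\sqrt{c_1}$-net of the set $\{\delta/B^2\le|\gamma|\le\lambda B^2\}$. If $|a^2R-\gamma|\le\sqrt{c_1}$, then $a^2R^2/2\le\gamma R+(c_1-\gamma^2)/(2a^2)$. So the far contribution is at most $\sum_\gamma e^{f_\gamma}$, where $\gamma$ runs over the net and
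\begin{align*}
f_\gamma=\frac{c_1-\gamma^2}{2a^2}+\log\E_{w'}\{e^{\gamma R}L_{w'}(Z)\}.
\end{align*}
With $z\sim\normal(0,I_N)$, consider for $t\in[0,1]$
\begin{align*}
\phi(t)=\E\log\E_{w'}\exp\Big\{\gamma R+\frac{\sqrt t\,a}{2}w'^\sT Zw'-\frac{ta^2}{4}\norm{w'}^4
+\sqrt{(1-t)|\gamma|}\<z,w'\>-\frac{(1-t)|\gamma|}{2}\norm{w'}^2\Big\}.
\end{align*}
By Gaussian integration by parts, $\phi'(t)$ is the average of $|\gamma|R_{12}/2-a^2R_{12}^2/4$, where $R_{12}$ is the inner product of two independent Gibbs samples. Hence $\phi'\le\gamma^2/(4a^2)$.

The value $\phi(0)$ is a sum over coordinates. Its $i$-th term is $\E\log\ell_i(z_i\pm\sqrt{|\gamma|}w_i)$, with the sign of $\gamma$, where $\ell_i$ is the density of $z_i+\sqrt{|\gamma|}w_i$ with respect to $\normal(0,1)$. For the plus sign this equals $\psi_i(|\gamma|)$. For the minus sign it is at most $\psi_i(|\gamma|)$, by Gibbs' inequality and the symmetry of $\normal(0,1)$. Thus \eqref{eq:sub} gives $\E f_\gamma\le-c_1/(2a^2)=-c_1n/(2\lambda)$. The function $f_\gamma$ is $C\sqrt n$-Lipschitz in $Z$ and has bounded differences in each $w_i$. Gaussian concentration and McDiarmid's inequality prove \eqref{eq:far}.

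\emph{Step 3: truncating the degree.} Let $D=\lceil C\log n\rceil$ and set
\begin{align*}
\Delta_w=L_w\ind\{(w,Y)\text{ good}\}-L_w^{\le D},\qquad K(w,w')=\E_0\Delta_w\Delta_{w'}.
\end{align*}
Expanding the product shows that $K\le K_+$, where
\begin{align*}
K_+={}&\ind_{\rm near}\exp_{>D}(a^2R^2/2)+\ind_{\rm far}\E_0\{L_wL_{w'};(w,Y)\text{ good}\}\\
&+\E_0\{L_w|L_{w'}^{\le D}|;(w,Y)\text{ bad}\}+\E_0\{L_{w'}|L_w^{\le D}|;(w',Y)\text{ bad}\}.
\end{align*}
The mean of the first term is bounded in \eqref{eq:near}. The second has mean at most $e^{-cn}$, by the definition of good. For the last two, put $b=a\norm{w'}^2/\sqrt2=O(\sqrt n)$. Then $L_{w'}^{\le D}=\sum_{d\le D}b^d\mathrm{He}_d(\xi)/d!$, where $\xi$ is the coordinate of $Y$ along $w'w'^\sT$. Under $Y=aww^\sT+Z$, $\xi$ is Gaussian with variance one and mean $O(\sqrt n)$, so this sum has second moment $n^{O(D)}$. By Cauchy--Schwarz and \eqref{eq:far}, the last two terms have exponentially small means.

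Since $\E K=\E_0(\E_\nu\Delta_w)^2\ge0$, we have $\E|K|\le2\E K_+$. Moreover $\E_0|\E_\nu\tau\Delta_w|^2\le\E|K|$, because $|\tau|=1$. Using \eqref{eq:far} once more,
\begin{align}
\E_0\big|\E_\nu\tau(L_w-L_w^{\le D})\big|\le e^{-cn}+(2\E K_+)^{1/2}\le n^{-A}/2, \label{eq:degree}
\end{align}
provided that the constant in $D$ is large.

\emph{Step 4: truncating the graphs.} Index Hermite polynomials by multigraphs $\alpha$ on $[N]$. Write $|\alpha|$ for the number of edges, $l(\alpha)$ for the number of loops and $d_i$ for the degrees. Put $\mu_i(d)=\E_\nu\tau_iw_i^d$. The $\alpha$-term of $\E_\nu\tau L_w$ is
\begin{align}
\frac{a^{|\alpha|}2^{-l(\alpha)/2}}{\alpha!}\prod_{i\le N}\mu_i(d_i)\prod_{i<j}\mathrm{He}_{\alpha_{ij}}(Y_{ij})\prod_i\mathrm{He}_{\alpha_{ii}}(Y_{ii}/\sqrt2). \label{eq:term}
\end{align}
These terms are orthogonal, with squared norms $a^{2|\alpha|}2^{-l(\alpha)}\prod_i|\mu_i(d_i)|^2/\alpha!$. For a fixed degree sequence with $\sum d_i=2j$, counting pairings of half-edges gives $\sum_\alpha2^{-l(\alpha)}/\alpha!=(2j-1)!!/\prod_id_i!$.

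Let $\mathrm{ex}(\alpha)=\sum_i(d_i-2)_+$. Fix $1\le j\le D$ and put $\theta=\sqrt{j/n}$. Since $\sum_i\min(d_i,2)=2j-\mathrm{ex}(\alpha)$, the terms with $|\alpha|=j$ and $\mathrm{ex}(\alpha)\ge E$ have total squared norm at most
\begin{align*}
a^{2j}(2j)^j\theta^{E-2j}\prod_i\Big(|\mu_i(0)|^2+\theta|\mu_i(1)|^2+\theta^2e^{B^2}\Big)\le C^j(j/n)^{E/2}.
\end{align*}
Here $|\mu_i(0)|^2+\theta|\mu_i(1)|^2\le1$ by Bessel's inequality, since $1$ and $w_i$ are orthogonal and $\theta v_i\le1$. For a large constant $E$, discarding all terms with $\mathrm{ex}(\alpha)\ge E$ therefore costs at most $n^{-A}/2$ in $L^2$. The case $E=0$ of the same bound shows that the retained terms have total squared norm at most $n^C$.

\emph{Step 5: evaluation.} Ignoring isolated vertices, a retained graph has $r\le2D$ vertices, and fewer than $E$ of them have degree above two. Deleting these leaves paths and cycles, so the treewidth is at most $E+2$. An isomorphism type is described by the lengths of its paths and cycles and by the attachments of the paths. Hence there are $e^{O(D)}$ types. They can be listed, with their numbers of automorphisms, by trying the at most $E!$ orderings of the branch vertices.

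Factor $\prod_i\mu_i(0)$ out of \eqref{eq:term}. The sum over one type is then a sum, over injective maps into $[N]$, of products of vertex and edge weights. Color $[N]$ uniformly at random with $r$ colors. The sum over maps whose image uses every color can be computed in time $2^{O(r)}N^{O(E)}$, by dynamic programming over a tree decomposition and the sets of colors used \cite{AYZ}. Multiplying by $r^r/r!\le e^{2D}$ makes it unbiased.

Let $\hat L$ be the sum of these estimates over all types. The first claim follows from \eqref{eq:degree} and Step 4. For fixed colorings, $\hat L$ is a combination of the retained orthogonal terms with coefficients at most $e^{2D}$. This gives the second claim. \qed

\subsection{Proof of Proposition \ref{prop:Z}}
Fix a regular pair $(\bar y_0,\bar\kappa)$, with map $\bar\Phi$ and fixed point $y_*$. We run Algorithm \ref{alg} with $y_{\max}=y_*+1$, a small constant $\sigma$, and $T=\lceil C\log n\rceil$. These choices will not depend on $A$. If $N\le T+1$, we compute $\cZ$ by enumeration instead. Write $U=(u_1,\dots,u_{T+1})$, $\Pi=\Pi_{T+1}$ and $w=x-m$.

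We compare three laws of the record. In each of them $(x,h^0)$ is as in \eqref{eq:side}, and the same halting rule applies.
\begin{itemize}
\item Under $\bP_0$, the algorithm is run on an independent GOE matrix.
\item Under $\bP$, it is run on $Y=axx^\sT+Z$, with its hints replaced by the informative hints $k_t\sim\normal(\<x,u_t\>,\sigma^2)$.
\item The ideal law $\bQ$ involves no matrix. It is defined by the last row of the table below.
\end{itemize}
The rounds reveal components of $Y$ in mutually orthogonal subspaces, each chosen using only the past. So the unrevealed part of the noise remains standard Gaussian. Under all three laws, given $x$, the past and $k_t$, the pair $(d_t,g_t)$ is Gaussian with identity covariance:
\begin{align*}
\begin{array}{c|c|c|c}
&\text{law of }k_t&\text{mean of }d_t&\text{mean of }g_t\\\hline
\bP_0&\normal(\beta_t,\sigma^{-2})&0&ak_t\hat x_t\\
\bP&\normal(\<x,u_t\>,\sigma^2)&a\<x,u_t\>^2/\sqrt2&a\<x,u_t\>\Pi_t^\perp x+ak_t\hat x_t\\
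\bQ&\normal(\beta_t,\sigma^{-2})&ak_t^2/\sqrt2&ak_tx\ \ (t\le T),\qquad ak_tm\ \ (t=T+1)
\end{array}
\end{align*}
Under $\bQ$, the law of $x$ given the first $t\le T$ rounds is exactly $\nu^t$. Given a complete record, it is $\nu$.

Let $G(x)=\md\bP(\omega|x)/\md\bQ(\omega|x)$. Let $G^-$ be the same ratio for the record with $(d_{T+1},g_{T+1})$ omitted. Put
\begin{align*}
\eta_t=k_t-\<x,u_t\>,\qquad e_t=\<x-m^{t-1},u_t\>,
\end{align*}
so that $k_t-\beta_t=\eta_t+e_t$. Entries after a halt are set to zero. The hints contribute to $G$ the factor
\begin{align}
H(x)=\prod_t\sigma^{-2}\exp\Big\{-\frac{\eta_t^2}{2\sigma^2}+\frac{\sigma^2(k_t-\beta_t)^2}{2}\Big\}. \label{eq:H}
\end{align}
We repeatedly use the following fact about a random vector $S\in\reals^d$, obtained by integrating over a Gaussian $\xi$:
\begin{align}
\E e^{\<\xi,S\>}\le e^{C\norm\xi^2}\ \text{ for all }\xi\quad\Longrightarrow\quad\E e^{c\norm S^2}\le2^d. \label{eq:SG}
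\end{align}

\begin{lemma}\label{lem:moment}
For $\sigma$ small enough, $\E_\bQ\exp(c\norm e^2)\le2^{T+1}$ and $\E_\bQ(G^-)^2\le C^T$.
\end{lemma}
\begin{proof}
Fix $\xi$ and put $\xi^t=\sum_{s\le t}\xi_su_s$. If $t'$ is the last round begun, then
\begin{align*}
\<\xi,e\>=\sum_{t<t'}\<m^t-m^{t-1},\xi^t\>+\<x-m^{t'-1},\xi^{t'}\>.
\end{align*}
The mean of $\nu_{y,h}$ is Lipschitz in $(y,h)$. So under $\bQ$, given the record up to $k_t$, the coordinates of $m^t-m^{t-1}$ are independent, centered and sub-Gaussian with variance proxy $C(y_t-y_{t-1})$. These proxies sum to at most $Cy_{\max}$. Hoeffding's lemma applies to the last term. Thus the hypothesis of \eqref{eq:SG} holds with a constant independent of $\sigma$, which proves the first bound.

Let $\Delta_t$ be the difference between the means of $(d_t,g_t)$ under $\bP$ and $\bQ$. For $t\le T$, its $g$-component is $-a\eta_t\Pi_t^\perp x+ak_t\sum_{s\le t}\eta_su_s$, and its $d$-component is $O(|\eta_t|)$. Since $a^2\norm x^2\le\lambda B^2$, and $a^2\sum k_t^2\le y_{\max}$ over completed rounds,
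\begin{align}
\sum_{t\le T}\norm{\Delta_t}^2\le C\norm\eta^2,\qquad\norm{\Delta_{T+1}}^2\le C(\norm\eta^2+k_{T+1}^2). \label{eq:mismatch}
\end{align}
The second bound accounts for the additional term $ak_{T+1}w$.

With $z_t$ the standard noise in $(d_t,g_t)$ under $\bQ$, we have $G^-=H\prod_{t\le T}\exp\{\<\Delta_t,z_t\>-\norm{\Delta_t}^2/2\}$. The product $\prod_t\exp\{4\<\Delta_t,z_t\>-8\norm{\Delta_t}^2\}$ has mean one. By Cauchy--Schwarz and \eqref{eq:H},
\begin{align*}
\big(\E_\bQ(G^-)^2\big)^2\le\E_\bQ H^4e^{6\sum_{t\le T}\norm{\Delta_t}^2}
\le\sigma^{-8(T+1)}\,\E_\bQ\exp\big\{(6C+4\sigma^2-2\sigma^{-2})\norm\eta^2+4\sigma^2\norm e^2\big\}.
\end{align*}
For small $\sigma$, the coefficient of $\norm\eta^2$ is negative and $4\sigma^2\le c$.
\end{proof}

We next choose the constants in \eqref{eq:sub}. Define $\delta$ by $\bar\Phi'(y_*)=1-6\delta$. By the area condition there is $c_1>0$ such that
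\begin{align}
\frac12\int_{y_*}^{y_*+\gamma}(\bar\Phi(s)-s)\,\md s\le-3c_1\qquad\text{for }\delta/B^2\le\gamma\le\lambda B^2. \label{eq:area}
\end{align}

\begin{lemma}\label{lem:ideal}
One can choose $\mathcal N$ and the constant in $T$ so that, for every $A'$, there are $C_1,C_2$ with the following property. If $(y_0,a^2N)\in\mathcal N$ and $y_0\ge C_1(\log n)/n$, then the following event $\mathcal E$ has $\bQ$-probability at least $1-n^{-A'}$:
\begin{enumerate}
\item the algorithm does not halt;
\item $\nu$ satisfies \eqref{eq:sub} with $1-4\delta$ and $2c_1$ in place of $1-3\delta$ and $c_1$;
\item $\norm{k-\beta}^2+\norm\eta^2+k_{T+1}^2\le C_2\log n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $y_t$ is chosen before $g_t$ is drawn. So under $\bQ$ we can realize $h^t=h(y_t)$, where $h(y)=yx+\mathcal B(y)$ and $\mathcal B$ is an $N$-dimensional Brownian motion. Let $m(y)$, $v_i(y)$ and $\psi_i(y,\gamma)$ be the quantities associated with $\bigotimes_i\nu_{y,h_i(y)}$. By the martingale property and the I-MMSE identity \cite{GSV},
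\begin{gather*}
\E m_i(y)^2=F(y),\qquad\E(m_i(y')-m_i(y))^2=F(y')-F(y)\quad(y\le y'),\\
\E v_i(y)^2=F'(y),\qquad\E\psi_i(y,\gamma)=\frac12\int_0^\gamma(F(y+s)-F(y))\,\md s.
\end{gather*}
Fix $\epsilon>0$. With probability $1-n^{-\omega(1)}$, simultaneously for $0\le y\le y'\le y_{\max}$ and $\gamma\le\lambda B^2$,
\begin{align}
\big|\norm{m(y)}^2-NF(y)\big|&\le\epsilon nF(y)+1, \label{eq:lln1}\\
\big|\norm{m(y')-m(y)}^2-N(F(y')-F(y))\big|&\le\epsilon n(y'-y)+1, \label{eq:lln2}
\end{align}
and the sums $\sum_iv_i^2$ and $\sum_i\psi_i$ are within $\epsilon n$ of their means. To see this, note that the summands are i.i.d.\ and bounded, and that $(m_i(y')-m_i(y))^2/(y'-y)$ is uniformly sub-exponential. For \eqref{eq:lln1}, either $F(0)>0$, or $m(0)=0$ and $F(y)\ge cy$. Apply Bernstein's inequality on a grid of mesh $n^{-10}$. Between grid points, each coordinate of $\mathcal B$ moves by at most $n^{-4}$, with probability $1-n^{-\omega(1)}$.

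By Lemma \ref{lem:moment} and \eqref{eq:SG}, with probability at least $1-n^{-A'}/2$, the norms $\norm{k-\beta}$, $\norm e$ and $\max_t\norm{\Pi_t(x-m^{t-1})}$ are all at most $\Lambda=C_{A'}\sqrt{\log n}$. Then $\norm\eta\le2\Lambda$. Since $\Pi_tm^{t-1}=m^{t-1}$, also $\norm{\hat x_t-m^{t-1}}\le3\Lambda$. Now $y_t=y_0+a^2\norm{\hat x_t}^2$, and $F\le C\Phi$ uniformly on a small $\mathcal N$. If $C_1$ is large in terms of $A'$ and $\epsilon$, then \eqref{eq:lln1} gives
\begin{align}
(1-C\epsilon)\Phi(y_{t-1})\le y_t\le(1+C\epsilon)\Phi(y_{t-1}). \label{eq:SE}
\end{align}

Choose $\epsilon_1\in(0,1)$ small, and then $\epsilon$ and $\mathcal N$ small in terms of $\epsilon_1$. By stability, $\bar\Phi(y_*+\epsilon_1)<y_*+\epsilon_1$. So \eqref{eq:SE} keeps $y_t\le y_*+\epsilon_1$, and there is no halt. On $(0,y_*-\epsilon_1]$ we have $\Phi(y)\ge(1+c)y$, uniformly on $\mathcal N$. If $\bar\Phi(0)>0$, this follows by compactness. If $\bar\Phi(0)=0<y_*$, it follows from $\bar\Phi'(0)>1$ and $\Phi\ge(\kappa/\bar\kappa)\bar\Phi$. The sequence $y_t$ is nondecreasing and $y_0\ge1/n$. Hence $|y_t-y_*|\le\epsilon_1$ after $O(\log n)$ rounds.

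From then on $\kappa F'\le1-5\delta$ on $[y_{t-1},y_t]$. Since $u_{t+1}$ is orthogonal to $m^{t-1}$, \eqref{eq:lln2} yields
\begin{align*}
|k_{t+1}|\le\norm{m^t-m^{t-1}}+\Lambda\le\sqrt{1-4\delta}\,|k_t|+1+\Lambda.
\end{align*}
As $|k_t|\le C\sqrt n$, another $O(\log n)$ rounds bring $|k_t|$ below $C\Lambda$. Neither count of rounds depends on $A'$. This proves the third claim.

At $y=y_*$ and $\kappa=\bar\kappa$, the mean of $a^2\sum v_i^2$ is $1-6\delta$, and the mean of $a^2\sum\psi_i(\gamma)-\gamma^2/4$ is the left side of \eqref{eq:area}. The second claim follows by continuity.
\end{proof}

The inequalities \eqref{eq:sub} can be checked to constant precision in polynomial time. Fix a test that passes only subcritical laws, and passes all laws with the margin of Lemma \ref{lem:ideal}. Call a record \emph{accepted} if it did not halt, $\nu$ passes the test, $\norm{k-\beta}^2\le C_2\log n$, and $a\norm{YU}_{\rm op}\le\lambda B^2+3\sqrt\lambda$. The matrix $YU$ is determined by the record, and its bound fails with $\bP$-probability at most $e^{-cn}$. The event $\mathcal E$ does not involve $(d_{T+1},g_{T+1})$. By Lemma \ref{lem:moment} and Cauchy--Schwarz, $\bP(\mathcal E^c)\le C^{T/2}n^{-A'/2}$. Taking $A'$ large gives
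\begin{align}
\bP(\mathcal E^c)+\bP(\text{not accepted})\le n^{-A-1}. \label{eq:acc}
\end{align}

\begin{lemma}\label{lem:fourier}
Given an accepted record, one can sample in polynomial time a complex number $b$ and a phase $\tau$ such that $\E|b|^2\le n^C$ and $\tilde G(x)=\E\{b\,\tau(x)\}$ satisfies
\begin{align*}
\E_\bQ\{|G(x)-\tilde G(x)|;\ \text{accepted}\}\le Cn^{-A-1}.
\end{align*}
\end{lemma}
\begin{proof}
Let $W=\md\bQ(\omega)/\md\bP_0(\omega)$. It is computable in polynomial time, since under $\bQ$ the sum over $x$ factorizes. Under $\bP$ we can generate $Y$ first and then $\omega$, or $\omega$ first and then $\Pi^\perp Y\Pi^\perp$. Comparing the two densities, and using $\Pi^\perp x=\Pi^\perp w$, we obtain for complete records
\begin{align}
\nu^0(x)L_x(Y)H(x)=W\,\nu(x)\,G(x)\,L_{\Pi^\perp w}(Y). \label{eq:identity}
\end{align}

Call a function of $x$ \emph{additive} if it has the form $\sum_if_i(x_i)$. Let $S(x)$ consist of the coordinates of $w$ in an orthonormal basis of the column span of $(U,YU)$, together with
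\begin{align*}
S_1=a(\norm x^2-\E_\nu\norm x^2),\qquad S_2=a(\norm w^2-\E_\nu\norm w^2).
\end{align*}
These $O(\log n)$ functions are additive and determined by the record. By \eqref{eq:identity}, $\log G$ equals, up to an additive function,
\begin{align*}
\frac a2w^\sT(Y-\Pi^\perp Y\Pi^\perp)w-\frac{\norm{U^\sT w}^2}{2\sigma^2}-\frac{a^2}{4}\norm x^4+\frac{a^2}{4}\big(\norm w^2-\norm{U^\sT w}^2\big)^2.
\end{align*}
Expanding the last two terms, we can write
\begin{align*}
\log G=\sqrt{\log n}\,V_0+q_0(S)+r(S),\qquad r(S)=-\frac a2S_2\norm{U^\sT w}^2+\frac{a^2}{4}\norm{U^\sT w}^4.
\end{align*}
Here $V_0$ is additive and computable, and $q_0$ is a quadratic form whose norm is bounded on accepted records. Put $V=(V_0,S)$ and $q(V)=\sqrt{\log n}\,V_0+q_0(S)$.

We first localize $V$. By \eqref{eq:mismatch} and Lemma \ref{lem:moment}, $\E_\bQ\{G^2;\mathcal E\}\le n^C$. Under $\bQ$, given the record, $S$ satisfies \eqref{eq:SG} by Hoeffding's lemma. Cauchy--Schwarz and \eqref{eq:acc} then give $\norm S^2\le C'\log n$ outside $\bP$-probability $2n^{-A-1}$, for large $C'$. Moreover $\bP(\mathcal E,G>n^{C'})\le n^{C-C'}$ and $\bP(G<n^{-C'})\le n^{-C'}$. Solving for $V_0$, we find $R_0=C''\sqrt{\log n}$ with
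\begin{align}
\bP(\text{accepted},\ \norm V>R_0)\le3n^{-A-1}. \label{eq:ball}
\end{align}

Let $\varphi$ be the density of $\normal(0,\varsigma^2I)$, where the constant $\varsigma$ satisfies $\varsigma^{-2}\ge2\norm{\nabla^2q}_{\rm op}$. Let $\mathcal T(V)$ be the Taylor polynomial of $e^{r}$ of order $\lceil3(A+1)\rceil$ in $r$. Define
\begin{align*}
\chi(V)=\int_{\norm s\le2R_0}\varphi(s-V)\,\md s,\qquad\tilde G=\chi(V)\,e^{q(V)}\,\mathcal T(V).
\end{align*}
After enlarging $C''$, we have $1-n^{-A-1}\le\chi\le1$ for $\norm V\le R_0$. Completing the square gives
\begin{align}
e^{q(V)}\varphi(s-V)=M_s\exp\{-(V-V_s)^\sT\Sigma(V-V_s)/2\},\qquad\Sigma=\varsigma^{-2}I-\nabla^2q. \label{eq:bump}
\end{align}
For $\norm s\le2R_0$ we have $\norm{V_s}\le CR_0$ and $M_s\le n^C$. This ball has volume at most $n^C$, because its dimension and squared radius are $O(\log n)$.

If $\norm V\le\log n$, then $|r|\le n^{-1/3}$, so $\tilde G=G\chi\,(1+O(n^{-A-1}))$. If $\norm V>\log n$, then \eqref{eq:bump} gives $|\tilde G|\le n^{-A-1}$. Hence
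\begin{align*}
|G-\tilde G|\le Cn^{-A-1}(G+1)+2G\,\ind\{\norm V>R_0\},
\end{align*}
and \eqref{eq:ball} proves the error bound.

Finally, draw $s$ uniformly from the ball and $\xi\sim\normal(0,\Sigma)$. The right side of \eqref{eq:bump} equals $M_s\E_\xi e^{\mathrm i\<\xi,V-V_s\>}$. Gaussian integration by parts turns the factor $\mathcal T(V)$ into a polynomial in $\xi$, of bounded degree and with coefficients at most $n^C$. Thus $\tilde G=\E\{b(s,\xi)e^{\mathrm i\<\xi,V\>}\}$ with $\E|b|^2\le n^C$. Since $V$ is additive, $\tau=e^{\mathrm i\<\xi,V\>}$ is a product of factors $\tau_i(x_i)$ of modulus one. Each $\E_\nu\tau_i$ is analytic in $\xi$ and equals one at $\xi=0$, so it is almost surely nonzero.
\end{proof}

We can now assemble the estimator. Put $\Xi=\E_{\nu^0}\{L_x(Y)H(x)\}$, which is the density of $(Y,\omega)$ under $\bP$ with respect to $\bP_0$. For fixed $(x,h^0,Y)$, the factor $H(x)$ has mean one over a run of Algorithm \ref{alg}. So $\Xi$ has conditional mean $\cZ$. On accepted records, \eqref{eq:identity} gives
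\begin{align*}
\Xi=W\,\E_\nu\{G(x)L_{\Pi^\perp w}(Y)\}.
\end{align*}

Given an accepted record, draw $(b,\tau)$ from Lemma \ref{lem:fourier} and a fresh GOE matrix $Z'$, and set
\begin{align*}
Y'=\Pi^\perp Y\Pi^\perp+Z'-\Pi^\perp Z'\Pi^\perp.
\end{align*}
Then $\E_{Z'}L_w(Y')=L_{\Pi^\perp w}(Y)$. Under $\bP_0$, the matrix $Y'$ is GOE and independent of $(\omega,b,\tau)$. Run Proposition \ref{prop:centered} on $(\nu,\tau,Y')$, with exponent $A''$, to obtain $\hat L$. Let $\hat\Xi$ be $W$ times the average of $M$ independent repetitions of $b\hat L$. On rejected records set $\hat\Xi=0$. The factor $W$ changes the law of $\omega$ from $\bP_0$ to $\bQ$, and $L_{\Pi^\perp w}(Y)$ has mean one given $\omega$. Therefore
\begin{align*}
\E_{\bP_0}\big|\hat\Xi-\Xi\ind_{\rm accepted}\big|\le Cn^{-A-1}+n^{C-A''}+n^{C'}M^{-1/2},
\end{align*}
where $C$ does not depend on $A''$. Choose $A''$, and then a polynomial $M$, so that the right side is $O(n^{-A-1})$.

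Let $\hat\cZ$ be the average of $\hat\Xi$ over $M'$ independent runs on the same input. Rejected records contribute a bias whose $\bP_0$-mean is $\bP(\text{not accepted})\le n^{-A-1}$. On accepted records \eqref{eq:H} gives $H\le n^C$, hence $\Xi\le n^C\cZ$. Since $\E_{\bP_0}\cZ=1$, the sampling error has mean at most $n^C/\sqrt{M'}$. A polynomial $M'$ makes the total error $O(n^{-A-1})\le n^{-A}$. Replacing $\hat\cZ$ by the positive part of its real part can only reduce the error. \qed

\begin{remark}
In \cite{DM} the diagonal noise has variance one. This is equivalent to observing, besides \eqref{eq:model}, independent variables $ax_i^2/\sqrt2+\normal(0,1)$. Append them to the last round, with mean zero under $\bQ$ and $\bP_0$. This adds $O(1)$ to $\norm{\Delta_{T+1}}^2$ and an additive function to $\log G$. All three theorems therefore hold under that convention too.
\end{remark}

\end{document}
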